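# Distributed Convex Optimization from Noisy Relative Positions: The Optimal Mean-Square Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-integrator agents with private costs and inequality constraints must meet at the constrained minimizer of their total cost. They exchange no messages. Each agent knows its own position and senses the relative positions of its neighbors in white noise of intensity $\sigma^2$. We show that the optimal mean-square error is of order $1/t$ on every connected graph. The upper bound covers $C^3$ problems in $\mathbb R^d$ with a strongly convex total cost, bounded convex constraint sets and a Slater point. Our protocol respects the constraints and any speed limit, and each agent's error is asymptotically at most $(4d+3)\sigma^2/t$, whatever the network size, topology or conditioning. It uses a common clock, shared random bits and a known spanning tree. A lower bound for arbitrary protocols matches the dependence on $\sigma$, $d$ and the number of agents, up to a constant factor, on graphs of bounded average degree. Nonlinearity is essential: over a horizon $T$, the best linear protocol accumulates squared error of order $\sqrt T$, whereas the optimum is of order $\log T$.

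## I. INTRODUCTION

A recurring aim in multi-agent control is to make a team meet at the solution of a convex program whose data are spread among its members. We first recall the work closest to this paper.

Adibzadeh, Zamani, Suratgar and Menhaj [1] posed this problem for single integrators with private inequality constraints, with actuator saturation in mind. They proposed a Newton law driven by network sums of gradients and Hessians. The protocols in [2]–[4] need only relative positions, so that sensing can replace communication. All of these works assume exact measurements. With noisy measurements, consensus with decreasing gains converges to a random point [5], and a second time scale restores convergence to the optimum [6]. When only noisy copies of the states are available, the best mean-square rate we know of for strongly convex costs is $t^{-1/2}$ [7]. Faster rates are available if multipliers are transmitted as well [8], or if coded messages can be sent over a separate channel [9].

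An agent without such a channel can inform its neighbors only through its position. The signal therefore fades as the team converges. We determine what can be achieved in this situation by $N$ agents in $\mathbb R^d$.

1. Under Assumptions 3.1 and 3.2, a feasible, speed-limited protocol has asymptotic mean-square error $O(d\sigma^2/t)$ at every agent, with an absolute constant (Theorem 3.6).
2. Already for quadratic costs, every protocol accumulates total squared error at least $(1-1/N-o(1))\,d\sigma^2\log T\sum_i1/\deg_i$ (Theorem 3.7). The two bounds agree up to a constant factor when the average degree is bounded. On stars their ratio tends to one as $N,d\to\infty$.
3. Every linear protocol, with any internal states and time-varying gains, accumulates at least order $\sqrt T$, and this order is attained (Theorem 3.9).
4. The degree condition in item 2 cannot be dropped. For quadratic costs on the complete graph, cooperative listening reduces the dependence on $N$ to $O(\sqrt N\log^3N)$ (Theorem 3.10).

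Several ingredients come from elsewhere. The advantage of nonlinear signalling through a control action goes back to Witsenhausen [10], and robots that talk by moving appear in [11]. Differentially quantized gradient and Newton methods appear in [12], [13]. Protecting an entire history is the idea behind interactive and anytime codes [14], [15], and rare alarms of high energy are used in [16]. Our lower bounds adapt the conditional-independence and cut-and-paste arguments of communication complexity [17]. Related bounds for channels of fixed capacity are given in [18].

Section II collects the background. Section III states the problem and proves the results, and Section IV concludes.

## II. PRELIMINARIES AND NOTATIONS

### A. Graph Theory

The graph $\mathcal G$ is undirected and connected, with nodes $1,\dots,N$, where $N\ge2$. Node $i$ has neighbor set $\mathcal N_i$ and degree $\deg_i$. The maximum degree is $\Delta$. The words parent and child refer to a fixed rooted spanning tree.

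### B. Results Used

**Lemma 2.1.** Let $dZ=b\,dt+\sigma\,dW$ on $[0,T]$, with $Z(0)=0$, $W$ a standard vector Brownian motion and $b$ adapted. Let $\mathbb W$ be the law of $\sigma W$.

(a) [19, Thm. 7.7] If $b$ is a nonanticipating functional of $Z$ that is square integrable along every continuous path, then the law of $Z$ has density
$$\exp\Big(\sigma^{-2}\int_0^T b\cdot dZ-\frac1{2\sigma^2}\int_0^T|b|^2dt\Big)$$
with respect to $\mathbb W$.

(b) [20] If $b$ is a nonanticipating functional of $Z$ and of a random vector $\theta$ independent of $W$, and $E\int_0^T|b|^2dt<\infty$, then
$$I(\theta;Z)=\frac1{2\sigma^2}\int_0^TE\big|b(t)-E[b(t)\mid Z(s),\,s\le t]\big|^2dt .$$

(c) [21] For any adapted $b$, $D(\operatorname{law}Z\,\|\,\mathbb W)\le\frac1{2\sigma^2}E\int_0^T|b|^2dt$.

**Lemma 2.2** (ellipsoid method [22, Ch. 4]). Fix a ball in $\mathbb R^d$. A convex function bounded in absolute value by $B\ge2$ on the ball can be minimized there to within $\delta\in(0,1)$ using only approximate function values. The total bit length of the queries, answers and output is polynomial in $\log(B/\delta)$.

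### C. Notations

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the largest absolute entry. Entrywise rounding to $\alpha\mathbb Z$ is $[\,\cdot\,]_\alpha$. Mutual information is $I$, relative entropy is $D(\cdot\|\cdot)$, and logarithms are natural unless a base is shown. In Sections III-A and III-B, the positive constants $c,C$ may depend on the problem instance and the design parameters, but not on time or on any random quantity.

## III. PROBLEM STATEMENT AND MAIN RESULTS

Agent $i$ obeys $\dot x_i=u_i\in\mathbb R^d$. It alone knows a cost $f_i$ and finitely many constraint functions $g_h$, $h\in\mathcal I_i$. Put $X_i=\{x:g_h(x)\le0,\ h\in\mathcal I_i\}$. The agents must meet at the solution $x^*$ of
$$\min_x\ F(x)=\sum_{i=1}^Nf_i(x)\quad\text{subject to}\quad x\in\bigcap_iX_i.\tag{1}$$

**Assumption 3.1.** All $f_i$ and $g_h$ are $C^3$ on $\mathbb R^d$, each $g_h$ is convex, and $F$ is strongly convex. Some point satisfies all constraints strictly. Each $X_i$ contains $x_i(0)$ and lies in the ball of radius $\rho$ about the origin.

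For each $j\in\mathcal N_i$, agent $i$ observes
$$dY_{ij}=(x_j-x_i)\,dt+\sigma\,dW_{ij},$$
where $\sigma>0$ and the $W_{ij}$ are independent standard Brownian motions in $\mathbb R^d$. Since it knows $x_i$, it can form $Z_{ij}=Y_{ij}+\int x_i\,dt$, so that
$$dZ_{ij}=x_j\,dt+\sigma\,dW_{ij}.\tag{2}$$

**Assumption 3.2.** The agents share a clock and a random seed $\omega$ that is independent of the data and the noise. They know $\mathcal G$, the spanning tree, $d$, $\sigma$, $\rho$ and the index sets $\mathcal I_i$. Local memory and computation are unrestricted.

**Definition 3.3.** A *protocol* gives each agent a measurable, nonanticipating map from its own data, $\omega$ and $(Z_{ij})_{j\in\mathcal N_i}$ to a continuous path $x_i$, such that (2) has a weak solution for all time. It is *linear* if, for quadratic costs, the closed-loop positions are affine functions of the noise with deterministic coefficients.

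The lower bounds will not require feasibility or bounded speed. They use the *test family*
$$f_i(x)=\tfrac12|x-\theta_i|^2,\qquad\theta_i\in[-1,1]^d,\qquad X_i=\{|x|^2\le4d\},\qquad x_i(0)=0.$$
Here no constraint is active and $x^*=\frac1N\sum_i\theta_i$. The accumulated error of a protocol on this family is
$$R_\theta(T)=\sum_iE\int_0^T|x_i(t)-x^*|^2dt,\qquad R(T)=\sup_\theta R_\theta(T).$$

### A. Noiseless Algorithm

We first let the agents exchange symbols along the tree without error. As in [1], they sum gradients and Hessians and take a common Newton step. The aim is to spend essentially one transmitted digit per coordinate for each digit of accuracy gained.

Fix $\eta\in(0,1)$ and put
$$r_k=e^{-(1+\eta)k^2/4},\qquad\alpha_k=r_{k+1}/k,\qquad\beta_k=\alpha_k/r_k .$$
For a set $A$ of at most $d$ constraints, let $n_A=d+|A|$, $z=(\xi,\lambda)\in\mathbb R^d\times\mathbb R^A$, and
$$\Phi(z)=\Big(\nabla F(\xi)+\sum_{h\in A}\lambda_h\nabla g_h(\xi),\ (g_h(\xi))_{h\in A}\Big)=\sum_i\Phi_i(z),$$
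where $\Phi_i$ collects the terms known to agent $i$. Its Jacobian is $\Phi_i'$.

The algorithm runs in stages $k=k_1,k_1+1,\dots$, where $k_1\ge2$. At the start of stage $k$ all agents hold $A$ and $z_k=(\xi_k,\lambda_k)$.

*Upward pass.* Starting from the leaves, agent $i$ computes
$$G_{i,k}=[\Phi_i(z_k)]_{\alpha_k}+\sum_{j\text{ child of }i}G_{j,k},\qquad H_{i,k}=[\Phi_i'(z_k)]_{\beta_k}+\sum_{j\text{ child of }i}H_{j,k}.$$
If it has a parent, it tests whether
$$|G_{i,k}-G_{i,k-1}-H_{i,k-1}(z_k-z_{k-1})|_\infty\le r_k,\qquad|H_{i,k}-H_{i,k-1}|_\infty\le k\beta_k.\tag{3}$$
If so, it sends the index of $(G_{i,k},H_{i,k})$ among the lattice points satisfying (3). Otherwise it raises a *flag* and sends a default symbol.

*Downward pass.* The root computes $s_k=[-H^{-1}G]_{\alpha_k}$ from its own pair $(G,H)$. If $H$ is singular or $|s_k|_\infty>r_k$, it raises a flag and uses $s_k=0$. The step is relayed down the tree, and $z_{k+1}=z_k+s_k$. An agent also raises a flag if $\lambda_{k+1}$ has a negative entry, or if $g_h(\xi_{k+1})>1/k$ for one of its constraints.

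*Reset.* The following is done in stage $k_1$, which consists of nothing else, and in every stage in which a flag is raised. Put $\delta=e^{-k^3}$.

1. The root applies Lemma 2.2, with $B=k^2$ and accuracy $\delta^4$, to $F+k\sum_h\max(g_h,0)$ on the ball of radius $\rho+1$. Queries go down the tree and rounded sums come up. Call the output $\xi$.
2. It collects $\nabla F(\xi)$ and all $g_h(\xi)$ and $\nabla g_h(\xi)$ to accuracy $\delta^2$.
3. It looks for a set $A$ with $|A|\le d$ and a vector $\lambda$ with entries in $[1/k,k]\cap\delta^2\mathbb Z$. According to the collected values, they must satisfy $|\Phi(\xi,\lambda)|\le\delta$, and the gradients indexed by $A$ must have least singular value at least $1/k$. The last condition is void for $A=\emptyset$.
4. It announces $A$ and $z_k=(\xi,\lambda)$, or $A=\emptyset$ and $z_k=0$ if an earlier step failed. The two passes are then run with flags ignored. This time $G_{i,k}$ and $H_{i,k}$ are clipped to lattice values in $[-k,k]$ and sent in full.

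Outside resets, each symbol lies in an alphabet of size
$$M_k=\lceil2r_k/\alpha_k+1\rceil^{n_A}(2k+1)^{n_A^2},\qquad\log M_k=\tfrac12(1+\eta)n_Ak+O(\log k).\tag{4}$$
Step 1 is abandoned if it exceeds the bit budget of Lemma 2.2. Hence the whole run up to stage $k$, including resets and the spreading of flags, fits a fixed schedule of polynomially many bits in $k$. The schedule does not depend on the data. Ill-formed inputs are replaced by defaults, the default step being zero.

**Lemma 3.4.** Under Assumption 3.1, only finitely many stages have flags, the final $A$ consists of constraints active at $x^*$, and $|\xi_k-x^*|\le Cr_k$.

*Proof.* Call $A$ a *basis* if its constraints are active at $x^*$, their gradients there are linearly independent, and $\Phi(x^*,\lambda^*)=0$ for some $\lambda^*$ with positive entries. A basis, possibly empty, exists by the KKT conditions and Carathéodory's theorem for cones. For a basis, $\Phi'$ is nonsingular at $z^*=(x^*,\lambda^*)$, because the Hessian of the Lagrangian is positive definite.

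Consider a reset at a large stage $k$. Once $k$ exceeds the entries of a KKT multiplier, the function in step 1 is at least $F(x^*)+c|x-x^*|^2$, with equality at $x^*$. Thus $|\xi-x^*|\le C\delta^2$, and any basis passes step 3 with its rounded multipliers.

Conversely, let $(A,\lambda)$ pass step 3. Then $|\Phi(x^*,\lambda)|\le2\delta$, and the gradients at $x^*$ have least singular value at least $1/(2k)$. There are finitely many sets $A$. For large $k$ it follows that $g_h(x^*)=0$ on $A$ and that $-\nabla F(x^*)$ lies in the span of these gradients. Its coefficient vector is within $4k\delta$ of $\lambda$, and is therefore positive. So $A$ is a basis and
$$|z_k-z^*|_\infty\le r_k/2.\tag{5}$$

For large $k$ no clipping occurs, and (5) and Taylor's formula give
$$|z_{k+1}-z^*|_\infty\le C(\alpha_k+\beta_kr_k+r_k^2)\le C\alpha_k\le r_{k+1}/2 .$$
In particular $|s_k|_\infty\le r_k$, $\lambda_{k+1}>0$, and $g_h(\xi_{k+1})\le1/k$ for all $h$. At stage $k+1$, the two left sides in (3) are at most $C\alpha_k\le r_{k+1}$ and $C(\beta_k+r_k)\le(k+1)\beta_{k+1}$. By induction, no later stage has a flag. Hence there are finitely many flags.

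After the last flag, $A$ is fixed and $|s_k|_\infty\le r_k$. So $z_k$ converges to some $z_\infty$, with $|z_k-z_\infty|\le Cr_k$. The root's $H$ stays bounded and $H^{-1}G\to0$, so $\Phi(z_\infty)=0$. The absence of flags also gives $\lambda_\infty\ge0$ and $g_h(\xi_\infty)\le0$ for all $h$. These are the KKT conditions of (1). Thus $\xi_\infty=x^*$ and the constraints in $A$ are active. ∎

### B. Distributed Algorithm

We now carry out this algorithm through motion alone.

*Pulses.* Fix a nonnegative $\psi\in C^1[0,1]$ that vanishes at both ends and has $\int\psi^2=1$. Take it narrow enough that $\mu=\int\psi$ satisfies $1-\mu^2\ge1/(1+\eta)$. An agent $j$ resting at $b$ emits a *pulse of amplitude $a$* in the slot $[t_0,t_0+\tau]$ by following
$$x_j(t)=b+\frac{\sigma a}{\sqrt{\tau(1-\mu^2)}}\,\psi\Big(\frac{t-t_0}\tau\Big)v,\qquad|v|=1 .$$
Its *energy* $\int|x_j-b|^2dt$ is at most $(1+\eta)\sigma^2a^2$. A neighbor takes the *reading*
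$$\frac1{\sigma\sqrt{\tau(1-\mu^2)}}\int_{t_0}^{t_0+\tau}\Big(\psi\Big(\frac{t-t_0}\tau\Big)-\mu\Big)dZ_{ij}=av+\zeta,$$
where $\zeta$ is a fresh standard Gaussian vector. The reading does not depend on $b$.

To stay feasible, agent $j$ fixes two distinct points of $X_j$ and directs $v$ toward the one farther from $b$. It omits any pulse that would overshoot that point or exceed the speed limit $\bar u$.

We use two codes. Their error bounds follow from $P(|\zeta|\ge s)\le Ce^{-s^2/(2+\eta/2)}$.

- *Cheap symbols.* To send one of $M$ values, the agent shifts it cyclically by a fresh uniform amount taken from the seed. It emits one pulse, with $a^2=2(1+\eta)\log M$, in the corresponding one of $M$ equal slots. The receiver picks the reading of largest norm. Comparing all readings with $\sqrt{(2+\eta)\log M}$ shows that the error probability is at most $CM^{-c}$.
- *Safe bits.* In stage $k$, a zero is silence and a one is a pulse with $a=4k^{3/2}$. The receiver compares the norm of its reading with $a/2$. The error probability is at most $Ce^{-1.6k^3}$.

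*Schedule.* Draw $U$ uniformly from $[0,1)$ using the seed, and put
$$t_k=\tau_0e^{(k+U)^2/2},\qquad\tau_0=2\rho(2N+2)/\bar u .$$
Stage $k$ occupies $[t_k,2t_k]$, which is cut into $2N+2$ equal windows. Each agent has one window for the upward pass and one for the downward pass, in tree order. The next window carries safe bits. In the last window, agent $i$ moves in a straight line to its new rest point $b_{i,k}$, the projection onto $X_i$ of its own copy of $\xi_{k+1}$. Between stages the agents rest.

*Checks and replays.* For each incident tree edge, an agent keeps a *log*. It records the last stage in which the agent performed a replay, defined below. It also records all bits of that replay, and all later symbols of the two passes, that the agent sent or decoded on the edge. Stage $k$ runs as follows.

1. The two passes are executed with cheap symbols. For each edge, the seed supplies a fresh uniformly random function $\chi$ from logs to a set of size $\lceil e^{\gamma(1+\eta)k}\rceil$, where $\gamma\ge1$ is a design parameter. The child sends the pair consisting of its upward symbol and $\chi$ of its log as one cheap symbol. The parent compares the second entry with $\chi$ of its own log. Both logs are taken as they stood after stage $k-1$.
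2. An agent is *alarmed* if it raises a flag or sees a failed comparison. Alarms are spread along the tree by $N$ rounds of safe bits, with silence meaning no alarm. In stage $k_1$, item 1 is skipped and everyone is alarmed.
3. Each alarmed agent performs a *replay*. It discards its state and runs the noiseless algorithm from stage $k_1$ through stage $k$, using safe bits.

Slots in stage $k$ have length at least $t_ke^{-Ck}$, and $a^2\le Ck^3$. The height and speed of the pulses therefore tend to zero, so pulses are omitted in only finitely many stages.

**Lemma 3.5.** Conditionally on $U$, the probability of an alarm in stage $k$ is at most $Ce^{-ck}$. The same bound holds for the probability that some agent's state after stage $k$ differs from its state in the noiseless run. Moreover, for every $s>0$,
$$E|b_{i,k}-x^*|^2\le Ckr_k^2,\qquad P(|b_{i,k}-x^*|\ge s)\le C_sr_k^{2\gamma}.\tag{6}$$

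*Proof.* Let $B_k$ be the event that, after stage $k$, the two logs of some edge differ. Off $B_k$, all agents last replayed in the same stage, and every logged bit and symbol was received as sent. No flag has been raised since that stage, because a flag forces its owner to replay. Hence, off $B_k$, every agent holds the state of the noiseless run.

Let $\mathcal E_k$ be the event that some safe bit of stage $k$, silent or not, is misread. There are polynomially many such bits, so $\mathcal E_k$ has conditional probability at most $Ce^{-k^3}$ given the past. Here and below, $C$ absorbs the finitely many stages with omitted pulses. Off $\mathcal E_k$, an alarm makes everyone replay correctly, and then $B_k$ does not occur.

On $B_{k-1}$, choose an edge whose logs differ. The parent's value of $\chi$ is uniform and independent of what it receives. The comparison therefore passes with probability at most $e^{-\gamma(1+\eta)k}$. So on $B_{k-1}$, the conditional probability of $B_k$ is at most
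$$q_k=e^{-\gamma(1+\eta)k}+Ce^{-k^3},\qquad\text{and}\qquad\prod_{l=j+1}^kq_l\le C(r_k/r_j)^{2\gamma}.\tag{7}$$
Off $B_{k-1}$, the event $B_k$ requires $\mathcal E_k$ or a misread cheap symbol. By (4), $P(B_k)\le Ce^{-ck}$. Once the noiseless run has no more flags, an alarm requires $B_{k-1}$, $\mathcal E_k$ or a misread cheap symbol. This proves the first two claims.

For (6), distinguish three cases.

- If $B_k$ does not occur, then $|b_{i,k}-x^*|\le Cr_k$ by Lemma 3.4, since $x^*\in X_i$.
- Suppose $B_j,\dots,B_k$ occur, with $j$ minimal, and none of $\mathcal E_j,\dots,\mathcal E_k$ does. Then nobody replayed in these stages, so $j>k_1$ and the states were correct after stage $j-1$. Every step decoded in stage $l$ has entries at most $r_l$ in absolute value. Hence $|b_{i,k}-x^*|\le Cr_j$. By (7), this case has probability at most $C(r_k/r_j)^{2\gamma}$ for each $j$.
- Otherwise $\mathcal E_l\cap B_l\cap\dots\cap B_k$ occurs for some $l$. This has probability at most $C\sum_le^{-l^3}(r_k/r_l)^{2\gamma}\le Cr_k^{2\gamma}$, and the error is at most $2\rho$.

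Summing, with $\gamma\ge1$, gives the first bound in (6). For the second, only boundedly many $j$ satisfy $Cr_j\ge s$. ∎

**Theorem 3.6.** Let Assumption 3.2 hold, and fix $\bar u>0$, $\gamma\ge1$ and $\varepsilon>0$. There is a protocol with the following properties for every problem satisfying Assumption 3.1.

(a) At all times $x_i(t)\in X_i$ and $|u_i(t)|\le\bar u$.

(b) Almost surely $x_i(t)\to x^*$. For each $s>0$, $P(|x_i(t)-x^*|\ge s)=O(t^{-\gamma})$.

(c) If $p$ constraints are active at $x^*$ and $n=d+\min(d,p)$, then
$$\limsup_{t\to\infty}\,t\,E|x_i(t)-x^*|^2\le(1+\varepsilon)\sigma^2\Big[(n+2\gamma)\mathbf 1_{\{i\text{ has a parent}\}}+n\,\mathbf 1_{\{i\text{ has a child}\}}\Big].$$

The protocol can be chosen so that (c) holds uniformly on the test family.

With $\gamma=1$ and small $\varepsilon$, the bound in (c) is at most $(4d+3)\sigma^2$.

*Proof.* Use the protocol above with $(1+\eta)^3\le1+\varepsilon$. Part (a) holds by construction.

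Write $x_i=b_i+\pi_i$, where $\pi_i$ is the displacement due to pulses. For $t\in[t_k,t_{k+1})$, the point $b_i(t)$ lies on the segment from $b_{i,k-1}$ to $b_{i,k}$. Also $t\le\tau_0e^{(k+2)^2/2}$, so $kr_{k-1}^2\le Ct^{-1-\eta/2}$. By (6),
$$tE|b_i(t)-x^*|^2\to0,\qquad P(|b_i(t)-x^*|\ge s)=O(t^{-\gamma}).$$
The pulse heights tend to zero deterministically, and $\sum_kP(B_k)<\infty$. Part (b) follows.

For (c), it remains to bound $tE|\pi_i(t)|^2$. A cheap pulse falls in a uniformly random slot of its window. By Lemma 3.5, except with probability $Ce^{-ck}$, the agent uses the final set $A$ of the noiseless run and emits no safe pulse. Thus
$$E\big[|\pi_i(t)|^2\,\big|\,U\big]\le t_k^{-1}P_k(t/t_k),\qquad t\in[t_k,2t_k],$$
where the function $P_k$ on $[1,2]$ does not depend on $U$. Explicitly, take the mean power profile of the cheap pulses for the final $A$. Add $Ce^{-ck}$ times the profiles for all possible values of $|A|$, and $Ce^{-ck}$ times the profile with all safe bits equal to one. The added terms have integral $o(1)$.

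The first term puts equal energy in each slot of a window. By (4), the functions $w\mapsto k^{-1}\int_1^wP_k$ converge uniformly on $[1,2]$ to a piecewise linear function $Q$, with
$$Q(2)\le(1+\eta)^3\sigma^2\big[(n_A+2\gamma)\mathbf 1_{\{i\text{ has a parent}\}}+n_A\mathbf 1_{\{i\text{ has a child}\}}\big].$$
Now average over $U$. Substituting $y=k+U$ and $w=t/(\tau_0e^{y^2/2})$ gives
$$tE|\pi_i(t)|^2\le\int_1^2\frac{P_{\lfloor y\rfloor}(w)}{\lfloor y\rfloor}\,dw .$$
For large $t$, $\lfloor y\rfloor$ takes at most two values, on complementary subintervals of $[1,2]$. The integral therefore tends to $Q(2)$. Since $n_A\le n$ by Lemma 3.4, Minkowski's inequality gives (c).

On the test family, the only basis is $\emptyset$, and the estimates for a late reset in Lemma 3.4 are uniform in $\theta$. If $k_1$ is large, the noiseless run therefore has no flag after the first stage. All later constants are then uniform as well. ∎

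### C. Limits for All Protocols

The first bound rests on the fact that an observer of all measurements cannot learn the sum of the $\theta_i$ without learning every summand.

**Theorem 3.7.** Every protocol satisfies, on the test family,
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ \ge\ \Big(1-\frac1N\Big)d\sigma^2\sum_{i=1}^N\frac1{\deg_i}.$$

*Proof.* We may assume that $R(T)$ is finite for all $T$. Draw the $\theta_i$ independently and uniformly from $[-1,1]^d$. Let $\mathcal Z_t$ be generated by $\omega$ and all $Z_{ij}$ up to time $t$.

Given $\mathcal Z_t$, the path of agent $j$ up to time $t$ is a function of $\theta_j$ alone. By Lemma 2.1(a), the likelihood is a product over $j$ of factors that depend on $\theta$ only through $\theta_j$. Hence the pairs $(\theta_j,x_j(t))$ are conditionally independent given $\mathcal Z_t$.

For a random vector $X$, write $V_t(X)=E|X-E[X\mid\mathcal Z_t]|^2$. Put
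$$v_j(t)=V_t(\theta_j),\qquad w_j(t)=V_t(x_j(t)),\qquad a_j(t)=V_t(x_j(t)-\theta_j/N).$$
Apply conditional independence to $x_i-x^*=(x_i-\theta_i/N)-\sum_{j\ne i}\theta_j/N$. This gives
$$\sum_iE|x_i(t)-x^*|^2\ \ge\ \sum_j\Big(a_j+\frac{N-1}{N^2}v_j\Big)\ \ge\ \Big(1-\frac1N\Big)\sum_jw_j.\tag{8}$$
The last step uses $\sqrt{w_j}\le\sqrt{a_j}+\sqrt{v_j}/N$ and the Cauchy–Schwarz inequality. Since $v_j$ is nonincreasing, the first inequality in (8) also gives $v_j(T)\le2NR(T)/T$.

Next apply Lemma 2.1(b) conditionally on $\omega$ and on $\theta_{-j}=(\theta_i)_{i\ne j}$. Only the $\deg_j$ measurements of agent $j$ have a drift that is not already determined. Conditioning on $\theta_{-j}$ does not change the conditional mean of $x_j(t)$ given $\mathcal Z_t$. Therefore
$$\frac{\deg_j}{2\sigma^2}\int_0^Tw_j\,dt=I(\theta_j;Z\mid\theta_{-j},\omega)\ \ge\ d\log2-\frac d2\log\frac{2\pi e\,v_j(T)}d .$$
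The inequality is the Gaussian maximum-entropy bound. Together with (8), it yields
$$R(T)\ge\Big(1-\frac1N\Big)d\sigma^2\Big(\sum_j\frac1{\deg_j}\Big)\log\frac{dT}{\pi eN\,R(T)} .$$
At each $T$, either $R(T)\ge\log^2T$, or the last logarithm is at least $(1-o(1))\log T$. ∎

Let $\kappa(\mathcal G,d)$ be the infimum over protocols of $\limsup_TR(T)/(\sigma^2\log T)$.

**Corollary 3.8.** If $\mathcal G$ has average degree $\nu$, then
$$\frac{(N-1)d}{\nu}\le\kappa(\mathcal G,d)\le2(N-1)(d+1).$$
If $\mathcal G$ is a star, then $(N-2)d\le\kappa(\mathcal G,d)\le N(d+2)$.

*Proof.* The lower bounds follow from Theorem 3.7, using $\sum_i1/\deg_i\ge N/\nu$ in general and $\sum_i1/\deg_i\ge N-1$ for a star. For the upper bounds, sum Theorem 3.6(c) with $n=d$ and $\gamma=1$, and integrate in time. At most $N-1$ agents have a child, and only one does in a star rooted at its center. ∎

The next result shows that a small accumulated error forces occasional large mistakes. Gaussian errors cannot behave in this way.

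**Theorem 3.9.** Consider the test family and any agent $i$.

(a) For any protocol and any $T$ with $\sup_\theta E|x_i(T)-x^*|^2\le1/72$, the instance $\theta=0$ satisfies
$$P\big(|x_i(T)-x^*|\ge\tfrac16\big)\ge\tfrac14\exp\big(-4\Delta R(T)/\sigma^2\big).$$

(b) Suppose that at $\theta=0$, for some $K\ge1$ and all $s,t>0$,
$$P(|x_i(t)|\ge s)\le2\exp\Big(-\frac{s^2}{K\,E|x_i(t)|^2}\Big).\tag{9}$$
Then $\liminf_TR(T)/\sqrt T\ge\sigma/(18\sqrt{K\Delta})$. Every linear protocol satisfies (9) with $K=4$.

(c) Some linear protocol has $R(T)=O(\sqrt T)$.

*Proof.* (a) We may assume $R(T)<\infty$. Choose a set $S\ni i$ of $\lfloor N/2\rfloor$ agents, and let $e_1$ be the first coordinate vector. Define two instances:

- $\theta'$ is $0$ on $S$ and $Ne_1/(3|S^c|)$ off $S$.
- $\theta''$ is $Ne_1/(3|S|)$ on $S$ and $0$ off $S$.

Both belong to the test family and have optimum $e_1/3$. Run them with the same seed and independent noise, obtaining paths $x'$ and $x''$. Build a pasted record $Z$ by giving the agents in $S$ their measurements from the first run, and the other agents their measurements from the second. Let $\mathbb Q$ be the law of $(\omega,Z)$ up to time $T$, and let $\mathbb P$ be the corresponding law for the instance $\theta=0$.

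With data $\theta_j=0$ and the pasted record, agent $j$ produces $x_j'$ if $j\in S$ and $x_j''$ otherwise. So the drift $b$ of the instance $\theta=0$, evaluated on $Z$, agrees with the actual drift $\tilde b$ of $Z$ except on measurements that cross the cut. On those, the difference is $\pm(x'_j-x''_j)$. By parts (a) and (c) of Lemma 2.1,
$$\begin{aligned}D(\mathbb Q\|\mathbb P)&\le\frac1{2\sigma^2}E\int_0^T|\tilde b|^2dt-\frac1{\sigma^2}E\int_0^T\Big(b\cdot\tilde b-\frac{|b|^2}2\Big)dt\\&=\frac1{2\sigma^2}E\int_0^T|\tilde b-b|^2dt\ \le\ \frac\Delta{\sigma^2}\big(R_{\theta'}(T)+R_{\theta''}(T)\big).\end{aligned}$$
The last step uses the common optimum of the two runs.

If $E|x_i'(T)-e_1/3|^2\le1/72$, then the event $\mathcal A=\{|x_i(T)|\ge1/6\}$ has $\mathbb Q(\mathcal A)\ge1/2$. Data processing gives $D(\mathbb Q\|\mathbb P)\ge\frac12\log(1/\mathbb P(\mathcal A))-\log2$. Hence
$$\mathbb P(\mathcal A)\ge\tfrac14\exp\big(-2\Delta(R_{\theta'}(T)+R_{\theta''}(T))/\sigma^2\big),\tag{10}$$
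which implies (a).

(b) Put $J=R_0+R_{\theta'}+R_{\theta''}$, which we may assume finite. At almost every time, either $\dot J>1/72$, or (10) holds and can be compared with (9) at $s=1/6$. In both cases
$$\dot J\,\big(\log8+2\Delta J/\sigma^2\big)\ge\frac1{36K}.$$
Integrating gives $J\log8+\Delta J^2/\sigma^2\ge T/(36K)$. Since $J\le3R$, the bound follows. A Gaussian vector $X$ with $E|X|^2=m>0$ satisfies $Ee^{|X|^2/(4m)}\le e^{1/2}$, as one sees by diagonalizing its covariance. This gives (9) with $K=4$.

(c) Put $s=1+t$ and use a two-time-scale law of the kind studied in [6], [7]:
$$dx_i=s^{-3/4}\sum_{j\in\mathcal N_i}dY_{ij}-s^{-1}(x_i-\theta_i)\,dt .$$
Let $y$ be the component of the error along an eigenvector of the graph Laplacian with eigenvalue $\lambda$. Then
$$dy=-(\lambda s^{-3/4}+s^{-1})y\,dt+s^{-1}\vartheta\,dt+s^{-3/4}dB .$$
Here $B$ is a multiple of a Brownian motion, and $\vartheta$ is bounded uniformly in $\theta$ and vanishes when $\lambda=0$. If $\lambda=0$, then $d(sy)=s^{1/4}dB$. If $\lambda>0$, then $m=E|y|^2$ obeys $\dot m\le-\lambda s^{-3/4}m+O(s^{-5/4})$. In both cases $E|y|^2=O(s^{-1/2})$. ∎

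Part (a) also shows that the polynomial tails in Theorem 3.6(b) are unavoidable for a protocol with uniform rate $1/t$.

### D. Dense Networks

In a dense graph, many agents see each pulse. They can pool their readings at little cost and so decode sums of pulses too faint for any one of them.

**Theorem 3.10.** For the test family on the complete graph, $\kappa(\mathcal G,d)\le C_0\,d\sqrt N\log^3N$, where $C_0$ is an absolute constant.

*Proof.* We use pulses along $e_1$ with real amplitudes, and keep only the first coordinate of each reading. An agent treats its own amplitude as a noiseless reading.

*Adding one bit per agent.* Put $q=\lceil\sqrt N\rceil$, $\ell_m=q2^{-m}$ and $L=C_1\log N$, where $C_1$ is a large absolute constant. Split the agents into at most $q$ groups of size at most $q$. The whole network treats each group in turn. Let $s\in[0,q]$ be the sum of that group's bits.

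Each member emits amplitude $\sqrt{L/q}$ times its bit. Every agent $i$ adds these readings and rescales, obtaining $y_i^0=s+\zeta_i^0$. Put $c_0=0$. Round $m=0,1,\dots$ has three steps.

1. Each agent clips $(y_i^m-c_m)/\ell_m$ to $[-2,2]$ and emits this number times $\sqrt{4L/N}$.
2. Each agent averages its $N$ readings, undoes the scaling and adds $c_m$. The result is $y_i^{m+1}$.
3. The root rounds its result to a multiple $c_{m+1}$ of $\ell_{m+1}$. It announces $(c_{m+1}-c_m)/\ell_{m+1}$, clipped to $\{-3,\dots,3\}$, by three on–off pulses of amplitude $\sqrt L$.

At the first $m$ with $\ell_m\le1/2$, the root stops and rounds its $y^m$ to an integer.

Consider the recursion without clipping and with correct announcements. Writing $\bar y^m$ for the network average, we have $y_i^{m+1}=\bar y^m+\zeta_i^{m+1}$. The $\zeta_i^m$ are independent centered Gaussians of variance at most $\ell_m^2/L$. So $\bar y^m-s$ has variance at most $\sum_l\ell_l^2/(LN)\le3/L$.

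Except with probability $N^{O(1)}e^{-\Omega(L)}$, all $|\zeta_i^m|\le\ell_m/4$, all $|\bar y^m-s|\le1/16$, and all announcements are read correctly. Since $\ell_m>1/4$ throughout, we then have
$$|y_i^m-s|\le\ell_m/2,\qquad|c_m-s|\le\ell_m .$$
Thus no clipping occurs and the root finds $s$. Each of the $O(\log N)$ rounds costs total energy $O(\sigma^2L)$, as does the initial emission. Over all groups, the energy is $O(\sigma^2\sqrt N\log^2N)$.

*A session with target $T$.* Each agent quantizes each coordinate of $\theta_i$ to $b=\lceil\log_2T\rceil$ bits. Take a prime $p\in(N,2N]$. By the Gilbert–Varshamov bound, there is a linear code over $\mathbb F_p$ of dimension $db$, length $n'=O(db)$ and relative distance at least $1/4$. Every agent encodes its bits with this code.

The agents apply the procedure above to each of the $O(\log N)$ binary digits of each code symbol. The root obtains the sum of the codewords. If $C_1$ is large, each symbol is wrong with conditional probability at most $2^{-16}$. Decoding then fails with probability at most $2^{n'}(2^{-16})^{n'/8}\le1/T$. Since $p>N$, correct decoding gives the integer sum of the bits in every position.

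The root sends its estimate of $x^*$ to everyone, using a binary code of the same kind and on–off pulses of amplitude $\sqrt L$. Each agent moves to its decoded estimate in $[-1,1]^d$, which has mean-square error $O(d/T)$. The session uses pulse energy $O(\sigma^2d\sqrt N\log^3N\,\log T)$.

*All horizons.* Put $T_k=2^{2^k}$, and run the session with target $T_{k+1}$ during $[T_k/2,T_k]$. The logarithms of the targets of all sessions begun by time $T$ sum to at most $4\log(2T)$. The errors of the rest points add $O(Nd)$ per session, and there are $O(\log\log T)$ sessions. This proves the bound. Starting from a large $k$ also ensures feasibility and any prescribed speed limit. ∎

### E. Example

We evaluate the bounds for the example in [1]. Four agents on the path $1\!-\!2\!-\!3\!-\!4$ have costs $(x+2)^2$, $x^2$, $(x-10)^2$ and $(x-2)^2$. The first three require $x\le1$, $x\le2$ and $x\le4$, respectively. Give every agent the additional constraint $x^2\le100$.

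Then $x^*=1$, one constraint is active, and $n=2$. With agent 2 as root and $\gamma=1$, Theorem 3.6 bounds the four asymptotic mean-square errors by $4$, $2$, $6$ and $4$ times $(1+\varepsilon)\sigma^2/t$. For the test family on the same path, Theorems 3.6 and 3.7 give $9/4\le\kappa(\mathcal G,1)\le11$.

## IV. CONCLUSIONS

Under Assumptions 3.1 and 3.2, agents that see only noisy relative positions can meet at the exact constrained optimum with mean-square error $O(1/t)$, while staying feasible and within any speed limit. No protocol improves on this order in the worst case, and linear protocols are limited to $t^{-1/2}$. On the quadratic test family, the optimal accumulated error is of order $Nd\sigma^2\log T$ for graphs of bounded average degree. On stars, the leading constant tends to one as $N$ and $d$ grow.

The upper bounds are asymptotic. The time at which they take effect depends on the network and on the problem, and we have not estimated it. We have also not found the exact value of $\kappa(\mathcal G,d)$ for fixed $N$ and $d$. On the complete graph its order is open, between $d$ and $d\sqrt N\log^3N$.
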